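# An optimal lower bound for computing one Z-eigenvalue of a symmetric tensor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iterative methods for the Z-eigenvalues of a real symmetric tensor look for some eigenvalue, which need not be extreme, and they access the tensor through contractions. We determine how much of the tensor they must read in the worst case. For every fixed order $m\ge3$ there are constants $c,C>0$ with the following property in all large dimensions $n$. An adaptive randomized algorithm that finds, with probability at least $1/2$, a number within $n^{-C}$ of some Z-eigenvalue of any symmetric tensor of Frobenius norm at most one needs $cn^m$ exact linear measurements. The same bound holds for an eigenpair with residual $n^{-C}$. At this accuracy, the optimal numbers of function, gradient and Hessian evaluations are therefore $\Theta(n^m)$, $\Theta(n^{m-1})$ and $\Theta(n^{m-2})$. No complexity assumption is used. The exponent $C$ is not optimized.

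**Keywords:** symmetric tensors; Z-eigenvalues; conjugate gradient; variational principle; query complexity

**Mathematics Subject Classification:** 15A18, 15A69, 68Q17, 90C60

## 1. Introduction

The Z-eigenvalues of a symmetric tensor $\mathcal A$, introduced by Lim [1] and Qi [2], are the critical values of $\mathcal Ax^m$ on the unit sphere. Kolda and Mayo [3] compute them by a shifted power method. Han [4] extended the unconstrained variational principles of Auchmuty [5] to tensors of even order. Cao, Yang, Li and Jiang [6] apply an accelerated conjugate gradient method to

$$f_t(x)=\frac1{2m}\|x\|^{2m}-\frac1m\mathcal Ax^m-\frac t2\|x\|^2,\qquad t\ge0, \tag{1.1}$$

and compare its iteration counts with those of power, conjugate gradient and quasi-Newton methods. Their algorithm accepts any Z-eigenvalue.

This comparison raises the question of how far acceleration can go. Reading the whole tensor takes $\Theta(n^{m-1})$ gradient evaluations. Since (1.1) has only $n$ variables and any nonzero critical point will do, one might hope to need far fewer.

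The known lower bounds do not answer this question. Hillar and Lim [7] proved NP-hardness for prescribed and largest eigenvalues. For matrices, lower bounds on matrix–vector products are known for extreme eigenvalues [8, 9], and [9] shows that $\Omega(n)$ products are needed at polynomial accuracy. The bounds in [10, 11] concern the recovery of a planted signal from a matrix or a tensor. Query bounds for arbitrary stationary points [12–14] use general smooth functions, which have infinitely many parameters. The hardness results for critical points of polynomials in [15, 16] are conditional and concern running time. We know of no published superlinear query bound for an arbitrary Z-eigenvalue of a symmetric tensor.

We prove the following for each fixed $m\ge3$, at accuracy $n^{-C}$ and for tensors of norm at most one.

- In the worst case, finding one Z-eigenvalue requires a constant fraction of the linear measurements needed to read the tensor. This holds for randomized algorithms, and even when no eigenvector is requested.
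- Consequently, no choice of conjugate parameter, scaling, shift, restart or line search brings the worst-case iteration count for (1.1) below order $n^{m-1}$.

The proof transforms unconstrained optimization problems into tensors so that every approximate Z-eigenvalue encodes a solution. This includes the eigenvalues attained at saddle points.

Several ingredients come from earlier work. Hiding a solution at the end of a path is classical in local search [17, 12], and paths with a membership test appear in [18]. Squared gate equations are used to simulate circuits in [15]. Likelihood comparisons for adaptive measurements of planted Gaussian models are used in [8, 10]. Our sign vectors come from the standard BCH construction [19].

Section 2 states the main theorem and gives the transformation. Section 3 hides a path in two Gaussian tensors. Section 4 completes the proof and applies it to iterative methods.

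## 2. From unconstrained optimization to the Z-eigenvalues of symmetric tensors

Let $\mathbb S^{[m,n]}$ be the space of real symmetric tensors of order $m$ and dimension $n$. Contracting $\mathcal A$ with $m-j$ copies of $x$ gives a tensor $\mathcal Ax^{m-j}$ of order $j$. Vectors and tensors carry the Euclidean (Frobenius) norm.

**Definition 1.** A real number $\lambda$ is an *$\varepsilon$-eigenvalue* of $\mathcal A$ if $\|\mathcal Ax^{m-1}-\lambda x\|\le\varepsilon$ for some real unit vector $x$.

The Z-eigenvalues are the $0$-eigenvalues, and every number within $\varepsilon$ of one is an $\varepsilon$-eigenvalue. For $x$ as in the definition, $|\mathcal Ax^m-\lambda|\le\varepsilon$, and the spherical gradient of $\mathcal Ax^m$ has norm at most $m\varepsilon$.

A *linear measurement* returns the exact value of an arbitrary linear functional of $\mathcal A$. The functional may depend measurably on earlier answers and on a random seed. All other computation is free.

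**Theorem 1.** For every $m\ge3$ there are $c,C>0$ and, for each large $n$, a probability distribution on $\{\mathcal A\in\mathbb S^{[m,n]}:\|\mathcal A\|\le1\}$ with the following property. Every algorithm making at most $cn^m$ linear measurements returns an $n^{-C}$-eigenvalue with probability $o(1)$, uniformly over algorithms.

Fix $m$ and put

$$(d,q)=\begin{cases}(6,6),&m=3,\\(4,6),&m=4,\\(m,2\lceil m/2\rceil),&m\ge5.\end{cases}$$

Thus $4\le d\le q$. Let $r$ be a large power of $4$ with $r\le n\le r^3$. A quantity is *moderate* if it is bounded by a fixed power of $r$.

Tolerances and scaling parameters are powers of $r$ whose constant exponents are chosen successively. The notation $O^*(\cdot)$ hides a moderate factor that is independent of the parameter currently being chosen and of all later ones. In the end, all constants depend only on $m$.

**Definition 2.** A number $c$ is an *$\varepsilon$-critical value* of $H$ if $\|\nabla H(y)\|\le\varepsilon$ and $|H(y)-c|\le\varepsilon$ for some $y$.

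A family $H_\theta$ depending on unknown data is *realizable* if, for every tolerance $\varepsilon$, there exist

- a tensor $\mathcal A\in\mathbb S^{[m,n]}$ that has moderate entries and is affine in the data;
- a tolerance $\varepsilon'$ and a list of at most $n$ pairs $(\psi,\theta)$, independent of the data, with each $\psi:\mathbb R\to\mathbb R$ affine,

such that, for every $\varepsilon'$-eigenvalue $\lambda$ of $\mathcal A$, some pair makes $\psi(\lambda)$ an $\varepsilon$-critical value of $H_\theta$.

**Lemma 1.** Let $6k\le n$. Let $E^0,E^1$ be polynomials on $\mathbb R^k$ of degree at most $m$, with moderate coefficients and no constant terms. If $m$ is even, suppose also that $\deg E^0<m$, that both have degree at most two in each variable, and that the coefficients of degree $m$ in $E^1$ have modulus at most $n^{-m-2}$. Put $m_*=2\lceil m/2\rceil$. Then the family

$$\frac1{m_*}\|v\|^{m_*}+E^0(v)+\theta E^1(v),\qquad \tfrac12\le\theta\le2, \tag{2.1}$$

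with data $E^1$, is realizable.

*Proof.* A subscript $i$ on a polynomial denotes its homogeneous part of degree $i$.

*Odd order.* For $V=(v,v')\in\mathbb R^k\times\mathbb R^{n-1-k}$, put $E(V)=E^0(v)+E^1(v)+\|v'\|^2$. On the unit sphere, with $x=(x_0,x')$, define

$$F(x)=-\int_0^{x_0}(1-s^2)^{(m-1)/2}\,ds+\sum_{i=1}^m\rho^{m+1-i}x_0^{m-i}E_i(x').$$

All monomials have odd degree at most $m$. Multiplying them by powers of $\|x\|^2$ gives a form $\mathcal Ax^m$.

Take $\varepsilon'=\rho^{m+2}$ and let $(\lambda,x)$ be as in Definition 1. After changing both signs if necessary, $x_0\ge0$. The spherical gradient of the integral has norm $\|x'\|^m$. That of the sum is $O^*(\rho\max(\rho,\|x'\|)^{m-1})$. Hence $x'=\rho V$ with $V=O^*(1)$.

Up to a constant, the first term of $F$ equals $\int_0^{\|x'\|}s^m(1-s^2)^{-1/2}ds$. Therefore

$$\rho^{-m-1}(F-\mathrm{const})=\frac{\|V\|^{m+1}}{m+1}+E(V)+O^*(\rho^2),$$

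and the same estimate holds for gradients in $V$. The $v'$-component of the gradient gives $v'=O^*(\rho)$. For small $\rho$ the claim follows, with $\theta=1$ and one function $\psi$ for each sign.

*Even order.* Put $h=m/2$. Split $x=(X_1,X_2,X_3)$ into blocks of dimension at least $2k$, indexed modulo $3$. Let $p_I=\|X_I\|^2$, $(a_1,a_2,a_3)=(-1,0,1)$ and $s_I=a_{I+1}-a_I$. On each block define

$$(LX)_j=\frac{X_{2j-1}+X_{2j}}{\sqrt2}\ \ (j\le k),\qquad D=\frac{\delta_0}{n}\operatorname{diag}(1,-1,2,-2,\dots),$$

where $\delta_0$ is a small constant. Then $LL^{\mathrm T}=I$ and $LDL^{\mathrm T}=0$. Put $R_I(X)=a_I+X^{\mathrm T}DX/\|X\|^2$.

For a coordinate $j$ in block $I$, let $c_j=a_{I+1}-R_I(e_j)$, $\theta_j=s_I/c_j\in[\frac12,2]$, and

$$E^{(j)}(V)=mc_j\big[E^0(LV)+\theta_jE^1(LV)\big]+s_I\Lambda\|V-L^{\mathrm T}LV\|^2.$$

Define $\mathcal Ax^m=F=F_0+F_1+F_2$ by

$$F_0=\sum_IR_I(X_I)\big[(p_I+p_{I+1})^h-p_{I+1}^h\big],\qquad F_1=\sum_Ims_IE^1_m(LX_{I+1}),$$

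$$F_2=\sum_I\sum_{j\in I}\sum_{i=1}^{m-1}(\rho x_j)^{m-i}E_i^{(j)}(X_{I+1}).$$

The bracket in $F_0$ is divisible by $p_I$, so all three are forms of degree $m$. The first and second derivatives of $F_1$ on the unit ball are $O(n^{-2})$. We choose $\Lambda$ large, then $\rho$ small, and take $\varepsilon'=\rho^{m+1}$. Let $(\lambda,x)$ be as in Definition 1.

If $D$ is replaced by zero, then on the sphere

$$F_0=-(1-p_3)^h+p_2^h+(1-p_2)^h-p_1^h.$$

Its derivative in the direction $(-1,0,1)$ is positive inside the simplex. On the edge $p_{I-1}=0$ it equals $a_I+s_Ip_{I+1}^h$. The norm of its spherical gradient is thus a continuous function of $p$ that vanishes only at the vertices. Given a small constant $c_0$, we can therefore choose $\delta_0$ so that our point has $p_I\ge1-c_0$ for some $I$.

Use the coordinates $\hat X=X_I/\|X_I\|$, $Y=X_{I+1}$ and $Z=X_{I-1}$, and put $s=\max(\rho,\|Y\|)$. The diagonal entries of $D$ differ by at least $\delta_0/n$. Hence, after replacing $x$ by $-x$ if necessary, there is a $j$ for which the spherical gradient of $R_I$ at $\hat X$ has norm at least $\delta_0\Delta/(2n)$, where $\Delta=\|\hat X-e_j\|$.

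The vector $Le_j$ has at most one nonzero entry. By the assumption on individual degrees, $E_m^1\circ L$, its gradient, and the polynomials $E^{(j')}_{m-1}$ with $j'$ in block $I-1$ all vanish at $e_j$. Thus $F_1$ contributes $O(n^{-2}\Delta)$ to the $\hat X$-derivative, and

$$\Delta=O^*(\rho\|Z\|+\rho s^{m-1}).$$

The radial derivative of $F_0$ in $Z$ is $m\|Z\|(a_{I-1}-a_I+O(c_0+\delta_0))$. That of $F_1$ is $o(\|Z\|)$, and that of $F_2$ is $O^*(\rho\|Z\|+\rho\Delta+\rho s^{m-1})$. Combining these estimates gives

$$\Delta+\|Z\|=O^*(\rho s^{m-1}). \tag{2.2}$$

Write $Y=\rho V$. By (2.2), we may evaluate the $Y$-gradient at $(e_j,Y,0)$, and replace $x_j$ by $1$ in $F_2$, with an error $O^*(\rho s^{m-1})$. It follows that

$$\nabla\widetilde H(V)=O^*(\rho)\max(1,\|V\|)^{m-1},$$

where

$$\widetilde H(V)=c_j\|V\|^m+\|V\|^{m-2}V^{\mathrm T}DV+E^{(j)}(V).$$

Take the inner product with $V/c_j$. The terms of degree $m$ contribute at least $\|V\|^m$, and the $\Lambda$-term is nonnegative. So $V$ has a moderate bound independent of $\Lambda$ and $\rho$. Now (2.2) is $O^*(\rho^m)$, and Taylor's formula at the nearly critical point $x$ gives

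$$\lambda=R_I(e_j)+\rho^m\big(\widetilde H(V)+O^*(\rho)\big).$$

The component of $\nabla\widetilde H$ in $\ker L$ shows that $V=L^{\mathrm T}v+O^*(1/\Lambda)$, where $v=LV$. The $\Lambda$-term then has value $O^*(1/\Lambda)$, and $L$ annihilates its gradient. Finally, $\widetilde H(L^{\mathrm T}v)$ is $mc_j$ times (2.1) with $\theta=\theta_j$. Take $\psi_j(\lambda)=(\lambda-R_I(e_j))/(mc_j\rho^m)$. □

**Lemma 2.** Let $E$ be a polynomial on $\mathbb R^k$ with moderate coefficients, degree at most four, and degree at most two in each variable. Let $T$ be a form of degree $d$ with square-free monomials and coefficients of modulus at most $n^{-m-2}$. Suppose that $n\ge6(k^2+k)$ if $m=3$, and $n\ge6(k+1)$ otherwise. Then the family

$$H_\theta(y)=\frac\theta q\|y\|^q+E(y)+T(y),\qquad\tfrac12\le\theta\le3, \tag{2.3}$$

with data $T$, is realizable.

*Proof.* The constant term of $E$ can be absorbed into $\psi$. For $m\ge5$, apply Lemma 1 with $E^0=0$ and $E^1=E+T$, and divide by $\theta$.

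For $m\le4$ we add a variable $S$.

- If $m=4$, let $S$ be a scalar, $\phi(y)=\|y\|^2/\sqrt2$ and $\hat E=E+T$.
- If $m=3$, let $S\in\mathbb R^{k\times k}$ and $\phi(y)=yy^{\mathrm T}/\sqrt2$. Pair the factors in each monomial of degree four or six of $E+T$, and replace each pair $y_iy_j$ by $\sqrt2S_{ij}$. This gives a polynomial $\hat E$ of degree at most three.

In both cases $\|\phi(y)\|^2=\|y\|^4/2$ and $\hat E(y,\phi(y))=E(y)+T(y)$. For small $\rho$, Lemma 1 applies to

$$E^0=\tfrac12\|S\|^2-\langle S,\phi(y)\rangle,\qquad E^1=\rho^6\hat E(y/\rho,S/\rho^2).$$

Substitute $(\rho y,\rho^2S)$ in (2.1) and divide by $\rho^6$. With $\Delta=\|S-\phi(y)\|$, the result is

$$\hat H=\frac{\Delta^2}{2\rho^2}+\frac12\|y\|^2\|S\|^2+\frac{\rho^2}4\|S\|^4+\theta\hat E.$$

Consider a point attaining a $\rho^2$-critical value of $\hat H$, and apply the operator $y\cdot\nabla_y+2S\cdot\nabla_S$. The first three terms give

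$$2\rho^{-2}\Delta^2+3\|y\|^2\|S\|^2+2\rho^2\|S\|^4\ge\rho^{-2}\Delta^2+2\|S\|^3,$$

by the arithmetic–geometric mean inequality and $\|S\|\le\Delta+\|y\|^2$. The last term gives at most $\|S\|^3+O^*(1+\|S\|^2+\Delta^2)$ in modulus, because $T$ is small and $\|y\|^2\le2(\|S\|+\Delta)$. Hence $y,S=O^*(1)$.

The $S$-gradient now gives $\Delta=O^*(\rho^2)$. The operator $\nabla_y+D\phi(y)^{\mathrm T}\nabla_S$ annihilates $\Delta^2$. We therefore have an $O^*(\rho^2)$-critical value of $\frac14\|y\|^6+\theta(E+T)$. Dividing by $\theta$ completes the proof. □

**Definition 3.** A map is *simple* if it is a composition of a bounded number of stages between spaces of dimension $O(r)$, where each stage does one of the following:

- applies an affine map with moderate coefficients;
- squares some coordinates;
- applies fixed functions from $C_c^\infty(\mathbb R)$ to $O(\sqrt r)$ coordinates.

Coordinatewise products are simple by polarization. The gradient of a simple scalar function is simple, by applying the chain rule from the last stage to the first. On moderate balls, simple maps have moderate derivatives of every fixed order.

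Put $\omega(s)=(1+\mathrm is)/(1-\mathrm is)$, which has modulus one for real $s$. A *network* with input $v$ consists of $O(r)$ gates $w_j=\omega(s_j)$ in a bounded number of layers. Each $s_j$ is a real affine function, with moderate coefficients, of $v$ and of the real and imaginary parts of gates in earlier layers.

**Lemma 3.** On any moderate ball, a simple map can be approximated in $C^1$ to any tolerance by a network. Each output coordinate can be taken to be a moderate multiple of the imaginary part of its own gate in the last layer.

*Proof.* It suffices to approximate each stage. For small $\sigma$, the identity and the square are approximated by

$$\frac{\operatorname{Im}\omega(\sigma s)}{2\sigma}=\frac s{1+\sigma^2s^2},\qquad\frac{1-\operatorname{Re}\omega(\sigma s)}{2\sigma^2}=\frac{s^2}{1+\sigma^2s^2}.$$

The first formula also supplies the last layer.

A fixed function in $C_c^\infty(\mathbb R)$ is a smooth function of $\omega$ on the unit circle. Truncating its Fourier series at degree $J=\lceil r^{1/4}\rceil$ gives a $C^1$ error smaller than every inverse power of $r$. With $b=\sqrt r$ and $\varrho=1-1/J$, we have, for $0\le j\le J$,

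$$\frac{\varrho^{-j}}b\sum_{\zeta^b=1}\frac{\zeta^{-j}}{1-\varrho\zeta\omega}=\frac{\omega^j}{1-\varrho^b\omega^b}.$$

Here $\varrho^b$ is also smaller than every inverse power of $r$. Negative powers of $\omega$ are obtained by conjugation.

Each $(1-\varrho\zeta\omega(s))^{-1}$ is a Möbius function of $s$. Its pole $s_0-\mathrm ih$ has $h\ge1/(4J)$ and modulus at most $2J$. It is therefore an affine function of $\omega((s-s_0)/h)$ with moderate coefficients. So each smooth function costs $\sqrt r$ gates. □

**Theorem 2.** Let $K=K_1\times\dots\times K_J$ be a product of a bounded number of centered balls, with moderate radii at least one and total dimension $O(r)$. Let

$$f(v)=f_0(v)+\sum_l\langle G_l,\xi_{l1}(v)\otimes\dots\otimes\xi_{ld}(v)\rangle, \tag{2.4}$$

where the sum has a bounded number of terms, $f_0$ and the $\mathbb R^r$-valued maps $\xi_{li}$ are simple, and $\|G_l\|\le r^d$.

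For every tolerance $\varepsilon$ there is a constant $C_1$ such that the following holds when $n\ge C_1r^{d/m}$. There is a tensor $\mathcal A\in\mathbb S^{[m,n]}$ that has moderate entries and is affine in $(G_l)$. There are also a tolerance $\varepsilon'$ and at most $n$ affine functions $\psi$, independent of $(G_l)$. For every $\varepsilon'$-eigenvalue $\lambda$ of $\mathcal A$, some $\psi$ and some $v\in2K$ satisfy

$$\langle\nabla_if(v),v_i'-v_i\rangle\ge-\varepsilon\qquad(v_i'\in K_i,\ 1\le i\le J), \tag{2.5}$$

$$|\psi(\lambda)-f(v)|\le\varepsilon+O(M\operatorname{dist}(v,K)). \tag{2.6}$$

Here $M\ge1$ is a moderate bound, uniform in $(G_l)$, for $|f|$ and $\|\nabla f\|$ on $2K$ after the balls are rescaled to radius one.

*Proof.* Rescale the balls to radius one.

*Step 1: construction.* Choose $\chi_0\in C_c^\infty(\mathbb R)$ that equals $1$ on $[0,1]$, is nonincreasing on $[0,\infty)$ and vanishes on $[4,\infty)$. We also require $-\chi_0'(s)\ge\chi_0(s)$ whenever $s\ge0$ and $\chi_0(s)\le1/2$. Put

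$$\chi(v)=\prod_i\chi_0(\|v_i\|^2),\qquad f_1=\chi\cdot(f-2M).$$

Then $f_1$ has the form (2.4), and its gradient has a moderate global bound $M_1$.

Choose a small $\tau_0$. For a large $R$, pass each scalar input $s$ through $\frac R2\operatorname{Im}\omega(s/R)$. This map is bounded by $R$ and has derivative at most one in modulus. It is close to the identity in $C^1$ on any moderate interval fixed before $R$. Next apply Lemma 3 to the simple maps defining $f_1$, on a ball containing the range of this first layer.

We obtain a function $\tilde f(v)=f^*(w(v))$, where $w(v)$ lists the gate values, such that

- $\|\nabla\tilde f\|\le M_1+1$ everywhere;
- $\tilde f$ is within $\tau_0/10$ of $f_1$ in $C^1$ for $\|v\|\le2(M_1+2)/\tau_0$;
- $f^*$ depends only on the last layer, and is a known linear form plus a square-free form of degree $d$ that is linear in $(G_l)$.

Now treat the gate values $w_j\in\mathbb C$ as free variables, and let $\mu$ be their largest modulus in the last layer. Choose $\eta$ so small that $\eta\|\nabla f^*\|\le\frac14\max(1,\mu)^{d-1}$ and that the part $T$ of degree $d$ in $\eta f^*$ is admissible in Lemma 2. Put $\sigma^2=\eta\tau_0$, $y=(\sigma v,w)$, and

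$$E+T=\Lambda\sum_j|c_j|^2+\eta f^*(w),\qquad c_j=(1-\mathrm is_j)w_j-(1+\mathrm is_j).$$

Each $c_j$ is quadratic and is affine in every single real variable. There are $O(r)$ variables, so Lemma 2 applies. It remains to study a point $y$ attaining a $\Lambda^{-1}$-critical value of (2.3), for large $\Lambda$.

*Step 2: the gate equations hold approximately.* Put $\nu=\theta\|y\|^{q-2}$. The real gradient in $w_j$ gives

$$2\Lambda(1+s_j^2)(w_j-\omega(s_j))+\nu w_j+\phi_j=O(1/\Lambda), \tag{2.7}$$

where $\phi_j$ comes from $\eta f^*$ and from later layers.

Suppose that $\mu\ge1$. At a gate attaining $\mu$, take the component of (2.7) along $w_j$. The first term is nonnegative, so $\frac12\mu^{q-1}\le\frac14\mu^{d-1}+O(1/\Lambda)$, which is impossible. Thus $|\phi_j|\le1$ in the last layer.

Whenever $\phi_j=O^*(1+\nu)$, equation (2.7) gives $w_j=O^*(1)$ and then $\Lambda c_j=O^*(1+\nu)$. Since $\big|\partial_{s_j}|c_j|^2\big|\le2|c_j||w_j+1|$, backward induction proves these bounds in every layer. The $v$-gradient then gives $\nu\sigma^2v=O^*(1+\nu)$. This bounds $v$ if $\nu\ge1$, while $\nu<1$ implies $\|y\|\le2$. Hence $y,\nu=O^*(1)$, and

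$$c_j=O^*(1/\Lambda),\qquad w=w(v)+O^*(1/\Lambda).$$

Differentiate $H_\theta$ at $y$ in the directions tangent to $v\mapsto(\sigma v,w(v))$. In these directions the derivatives of $c_j$ and $|w_j|^2$ are $O^*(1/\Lambda)$, because both are constant on this graph. With $\tau=\nu\tau_0\ge\tau_0/2$ and $n_g$ the number of gates, we obtain

$$\nabla\tilde f(v)+\tau v=O^*(1/\Lambda),$$

$$H_\theta(y)=\frac\theta q\big(n_g+\eta\tau_0\|v\|^2\big)^{q/2}+\eta\tilde f(v)+O^*(1/\Lambda). \tag{2.8}$$

*Step 3: removing the cutoff.* The gradient bound on $\tilde f$ gives $\|v\|\le2(M_1+2)/\tau_0$. Hence $\|\nabla f_1(v)+\tau v\|\le\tau_0/5$. This forces $v\in2K$, and so $\tau\le r^q\tau_0$. In block $i$,

$$\nabla_if_1+\tau v_i=\chi\nabla_if+\lambda_iv_i,$$

where $\lambda_i\ge\tau$, with equality if $\|v_i\|\le1$.

If $\chi_0(\|v_i\|^2)\le1/2$, then $\|v_i\|\ge1$ and $\lambda_i\ge\tau+2M\chi$. The displayed vector would then have norm at least $\tau$, a contradiction. Hence $\chi\ge2^{-J}$.

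For $\|v_i\|\ge1$ and $v_i'\in K_i$ we have $\langle v_i,v_i'-v_i\rangle\le0$. So in either case (2.5) holds with tolerance $O(r^q\tau_0)$. By (2.8),

$$\eta^{-1}\Big(H_\theta(y)-\frac\theta qn_g^{q/2}\Big)+2M=f(v)+(1-\chi)(2M-f(v))+O(r^q\tau_0).$$

Since $1-\chi=O(\operatorname{dist}(v,K))$, this gives (2.6) for small $\tau_0$. □

## 3. A hidden path and the cost of finding its end

Let $b=\sqrt r$. Writing the field $\mathbb F_r$ as a direct sum of two additive subgroups of size $b$, we encode each of its elements by two digits in $\{0,\dots,b-1\}$.

A *label* consists of free field elements $c_{ij}$, for $1\le i\le d$ and $1\le j\le8d$, and $d-1$ further elements $c_{1j}$, for $8d<j<9d$. Thus a label is a vector $\ell\in\{0,\dots,b-1\}^p$, with $p$ constant. The digits of the further elements, read in base $b$, form its *clock* $k(\ell)\in[0,r^{d-1})$. With $\operatorname{Tr}$ the trace to $\mathbb F_2$, define

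$$\xi_i(\ell)=r^{-1/2}\Big((-1)^{\operatorname{Tr}\sum_jc_{ij}z^{2j-1}}\Big)_{z\in\mathbb F_r},$$

$$\Psi(\ell)=\xi_1\otimes\dots\otimes\xi_d,\qquad\Phi(\ell)=\xi_1\otimes\dots\otimes\xi_{d-1}.$$

**Lemma 4.** (i) Distinct labels satisfy $\langle\Psi(\ell),\Psi(\ell')\rangle^2=O(1/r)$. The same bound holds for $\Phi$ if the clocks are distinct.

(ii) Fix the clock and choose the free elements uniformly. Then $\mathbb E\Psi\Psi^{\mathrm T}=r^{-d}I$. For $0\preceq B\preceq I$ and fixed $\delta>0$,

$$\mathbb P\big(\Psi^{\mathrm T}B\Psi\ge r^{-d}\operatorname{tr}B+\delta\big)=O(r^{-4d}).$$

Both statements hold for $\Phi$, with $r^{1-d}$ in place of $r^{-d}$.

*Proof.* Part (i) follows from Weil's bound [20, Theorem 5.38]. It states that $|\sum_z(-1)^{\operatorname{Tr}P(z)}|\le(\deg P-1)\sqrt r$ for a polynomial $P$ of odd degree.

For (ii), take between $1$ and $16d$ distinct nonzero field elements. The product of the corresponding signs in $\xi_i$ has mean zero unless all their odd power sums below $16d$ vanish. In characteristic two, this would make the first $16d$ power sums vanish, contradicting the Vandermonde determinant formula. After multiplication by one independent random sign, which does not affect quadratic forms, all $r$ signs are therefore uniform and $16d$-wise independent. This gives the covariance.

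For $0\preceq B'\preceq I_r$, the variable $X=\xi_i^{\mathrm T}B'\xi_i-\operatorname{tr}B'/r$ has variance at most $2/r$. Its moment of order $8d$ is the same as for fully independent signs. A quadratic polynomial in independent signs satisfies $\|X\|_s\le(s-1)\|X\|_2$ for $s\ge2$ [21, Theorem 9.21]. Hence $\mathbb P(X\ge\delta/d)=O(r^{-4d})$.

Conditionally on the earlier factors, each increment of $\mathbb E[\Psi^{\mathrm T}B\Psi\mid\xi_1,\dots,\xi_i]$ has this form. A union bound proves the claim. The proof for $\Phi$ is the same. □

Put $N=\lfloor r^{d-1}/100\rfloor$. Choose independent labels $\ell_1,\dots,\ell_N$, with $k(\ell_k)=k$ and uniform free elements, and independent uniform signs $\sigma_k$. Set $\ell_0=\ell_{N+1}=0$, $\Psi_k=\Psi(\ell_k)$ and $\Phi_k=\Phi(\ell_k)$.

Write the digits of $(\ell_{k-1},\ell_{k+1})$ as $s_{k1},\dots,s_{k,2p}$. For $1\le i\le2p$ and $0\le s<b$, choose distinct nonconstant rows $H_{is}$ of the Walsh–Hadamard matrix of order $r$. For a large constant $C_2$, put

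$$a=\sqrt{C_2\log r},\qquad\vartheta=a/\sqrt r,\qquad D_k=\vartheta\operatorname{diag}\Big(2p\mathbf1+\sum_iH_{i,s_{ki}}\Big).$$

Thus $0\preceq D_k\preceq4p\vartheta I$. Given the labels and signs, draw two independent tensors of order $d$ and dimension $r$:

- $G$ is standard Gaussian, conditioned on $\langle G,\Psi_k\rangle=a\sigma_k$ for $1\le k\le N$. If the $\Psi_k$ are linearly dependent, put $G=0$.
- $G'$ is centered Gaussian with covariance $I+\sum_kD_k\otimes\Phi_k\Phi_k^{\mathrm T}$. We regard it as an $r\times r^{d-1}$ matrix.

The first tensor marks the labels on the path, and the second stores their neighbors.

Call the choice of labels and signs *regular* if it satisfies the following conditions.

(R1) The Gram matrix $\Gamma$ of the $\Psi_k$ satisfies $\|\Gamma-I\|_{\rm op}\le1/2$.

(R2) For each $k$, $\sum_{j\ne k}\langle\Phi_j,\Phi_k\rangle^2\le1/8$.

(R3) For each label $\ell$, $\sum_{k:\ell_k\ne\ell}\langle\Psi_k,\Psi(\ell)\rangle^2\le r^{-1/2}$.

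(R4) For each label $\ell$, if only the constraints with $\ell_k\ne\ell$ are imposed on $G$, then the mean of $\langle G,\Psi(\ell)\rangle$ has modulus at most $a/4$.

**Lemma 5.** With probability $1-o(1)$, the choice is regular and the following statements hold.

(i) $\|G\|,\|G'\|\le r^d$.

(ii) $|\langle G,\Psi(\ell)\rangle|\le a/2$ for every $\ell\notin\{\ell_1,\dots,\ell_N\}$.

(iii) Put $u_k=G'\Phi_k$ and $S_{is}(u)=(\vartheta r)^{-1}\sum_jH_{is}(j)u(j)^2$. Then $|S_{is}(u_k)-\mathbf1_{\{s=s_{ki}\}}|\le1/4$ for all $k,i,s$.

*Proof.* By Lemma 4, the sum in (R2), conditioned on $\ell_k$, has independent terms of size $O(1/r)$ and mean at most $1/100$. The sum in (R3) has independent terms of the same size and mean at most $1/r$. Chernoff's inequality and a union bound give failure probability $\exp(-\Omega(\sqrt r))$.

For $N$ independent unit vectors in dimension $r^d\ge N$ with second moment matrix $r^{-d}I$, Theorem 5.62 of [22] states that

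$$\mathbb E\|\Gamma-I\|_{\rm op}=O\Big(\big(\log N\cdot\mathbb E\max_k\textstyle\sum_{j\ne k}\langle\Psi_j,\Psi_k\rangle^2\big)^{1/2}\Big).$$

The right side is $o(1)$, which gives (R1). Under (R1) and (R3), the mean in (R4) is a linear combination of the signs whose coefficient vector has norm at most $2ar^{-1/4}$. Hoeffding's inequality gives (R4).

Now fix a regular choice. Both tensors have expected squared norm $O(r^d)$, which proves (i). Part (ii) follows from (R4) and the Gaussian tail bound, since there are only $b^p$ labels.

The vector $u_k$ has diagonal covariance $I+\sum_j\langle\Phi_j,\Phi_k\rangle^2D_j\preceq2I$. Orthogonality of the Hadamard rows gives

$$\mathbb ES_{is}(u_k)=\sum_j\langle\Phi_j,\Phi_k\rangle^2\mathbf1_{\{s=s_{ji}\}}.$$

By (R2), this is within $1/8$ of the required value. By Bernstein's inequality, a further deviation of $1/8$ has probability at most $2\exp(-\Omega(a^2))$. For large $C_2$, a union bound proves (iii). □

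**Theorem 3.** There is a constant $c_1>0$ with the following property. Suppose that an algorithm is given $\ell_1$, makes at most $c_1r^d$ linear measurements of $(G,G')$, and returns a list of $O(r^2)$ labels. Then the probability that the choice is regular and the list contains $\ell_N$ is $O(r^{-1/4})$.

*Proof.* Fix the random seed. Let the algorithm finish by reading $G'\Phi(\ell)$ for each label on its list. It then makes $Q\le c_1r^d+O(r^3)$ measurements. Let $W_i$ be the span of the first $i$ measurement vectors. It is determined by the first $i-1$ answers.

In the space of pairs $(G,G')$, let $U$ be the span of the $\Psi_k$ in the first component. Let $\Pi_j=I_r\otimes\Phi_j\Phi_j^{\mathrm T}$ act on the second component. For a subspace $V$ with orthogonal projector $P_V$, a partial trace gives

$$o_j(V):=\frac1r\operatorname{tr}(P_V\Pi_j)=\Phi_j^{\mathrm T}B_V\Phi_j,\qquad0\preceq B_V\preceq I,\quad\operatorname{tr}B_V\le\frac{\dim V}r.$$

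We choose a small constant $\delta$ below, and put $c_1=\delta^2/400$. Since $d\ge4$, for large $r$ we have

$$Q+N<\delta^2r^d/200. \tag{3.1}$$

Let $\tau_j$ be the first $i\le Q$ with $o_j(W_i+U)\ge\delta$. Put $\tau_j=\infty$ if there is none, and put $\tau_{N+1}=\infty$. For $2\le k\le N$, a *jump at $k$* means that $\tau_k<\infty$ and $\tau_k\le\min(\tau_{k-1},\tau_{k+1})$.

*Step 1: success forces a jump.* If the list contains $\ell_N$, then $\tau_N<\infty$. If there is no jump, backward induction gives $\tau_1<\dots<\tau_N$. For $V=W_Q+U$, the Cauchy–Schwarz inequality and (R2) then give

$$N\delta\le\Big\langle B_V,\sum_k\Phi_k\Phi_k^{\mathrm T}\Big\rangle\le\Big(\frac{Q+N}r\Big)^{1/2}\Big(\frac{9N}8\Big)^{1/2}.$$

This contradicts (3.1).

*Step 2: removing one label.* Fix $k\ge2$ and a regular choice. Let $U'=\operatorname{span}\{\Psi_j:j\ne k\}$. Let $\tau'$ be the first $i$ with $\|P_{W_i+U'}\Psi_k\|^2\ge\delta$, or $\infty$ if there is none. By (R1) and (R3), $\tau'\ge1$. Put

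$$\tau=\min(\tau_{k-1},\tau_k,\tau_{k+1},\tau').$$

A jump at $k$ implies the event $\mathcal B=\{\tau<\infty,\ \tau\in\{\tau_k,\tau'\}\}$. This event is determined by the answers with index less than $\tau$. We compare the laws of these answers under three measures:

- $\mathbb P_2$ is the true measure.
- $\mathbb P_1$ omits the terms with indices $k-1,k,k+1$, when present, from the covariance of $G'$.
- $\mathbb P_0$ also omits the constraint $\langle G,\Psi_k\rangle=a\sigma_k$.

The measure $\mathbb P_0$ does not depend on $\ell_k$. Under all three measures, the remaining terms $D_j\otimes\Phi_j\Phi_j^{\mathrm T}$ correspond to an independent Gaussian summand. We condition on that summand in the next two comparisons.

*Comparison of $\mathbb P_2$ with $\mathbb P_1$.* Under $\mathbb P_1$, the data are a fixed vector plus a standard Gaussian on $U^\perp$. Orthonormalize the measurements before time $\tau$ modulo $U$, discarding those whose answers are already determined. Call the resulting vectors $w_i$, and let $g$ be the vector of centered answers.

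Write the omitted covariance as $t\Sigma$, with $t=12p\vartheta$. Then $\Sigma$ is bounded by one third of the sum of the relevant $\Pi_j$. By the definition of $\tau$, the matrix $A=(w_i^{\mathrm T}\Sigma w_j)$ satisfies $0\preceq A\preceq I$ and $\operatorname{tr}A\le\delta r$. Adding covariance $s\Sigma$ gives the likelihood ratio

$$L_s=\det(I+sA)^{-1/2}\exp\Big(\tfrac12g^{\mathrm T}\big(I-(I+sA)^{-1}\big)g\Big),\qquad\mathbb E_1L_s=1.$$

This formula is valid for adaptive measurements, because each conditional density is the same as if the vectors used so far had been fixed in advance. Diagonalizing $A$ gives the pointwise inequalities

$$\exp(g^{\mathrm T}Ag/4)\le\exp(\delta r/2)L_1,\qquad L_t^4\le L_{4t}\exp(6t^2g^{\mathrm T}Ag).$$

For the second, we used $(1+x)^4\ge1+4x$ and $\frac{4x}{1+x}-\frac{4x}{1+4x}\le12x^2$. Since $24t^2\le1$, the inequalities of Cauchy–Schwarz and Jensen give

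$$\mathbb E_1L_t^2\le\exp(6t^2\delta r)=\exp(864p^2a^2\delta). \tag{3.2}$$

*Comparison of $\mathbb P_1$ with $\mathbb P_0$.* Under $\mathbb P_0$, orthonormalize modulo $U'$ instead. Let $Z$ be $\langle G,\Psi_k\rangle$ minus its mean, and let $s_0^2$ be its variance. Given the answers before time $\tau$, it is Gaussian with mean $X=\sum_ig_i\langle w_i,\Psi_k\rangle$ and variance $s_1^2$, where $1-\delta\le s_1^2\le s_0^2\le1$.

The coefficients in $X$ are determined by earlier answers, and their squares sum to at most $\delta$. Therefore $\mathbb E_0\exp(uX)\le\exp(u^2\delta/2)$ for all real $u$.

The measure $\mathbb P_1$ conditions on $Z=z$, where $|z|\le2a$ by (R4). By Bayes' formula, its likelihood ratio is

$$\frac{s_0}{s_1}\exp\Big(\frac{z^2}{2s_0^2}-\frac{(z-X)^2}{2s_1^2}\Big)\le2\exp(zX/s_0^2).$$

Its second moment is at most $4\exp(32a^2\delta)$. Choose $\delta$ so that this bound and (3.2) are at most $r$ for large $r$. Two applications of Cauchy–Schwarz give

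$$\mathbb P_2(\mathcal B)\le r^{3/4}\,\mathbb P_0(\mathcal B)^{1/4}. \tag{3.3}$$

*Step 3: averaging over the label.* With $V=W_Q+U'$, the event $\mathcal B$ implies

$$o_k(V)\ge\delta-1/r\quad\text{or}\quad\|P_V\Psi_k\|^2\ge\delta. \tag{3.4}$$

Fix the signs and the other labels, in such a way that some $\ell_k$ gives a regular choice. Under $\mathbb P_0$, the subspace $V$ is independent of a uniformly chosen $\ell_k$. By (3.1) and Lemma 4, the average probability of (3.4) is $O(r^{-4d})$.

By (3.3) and Jensen's inequality, the probability of regularity together with a jump at $k$ is $O(r^{3/4-d})$. Summing over $k\le N\le r^{d-1}$ completes the proof. □

## 4. The lower bound and its consequences for iterative methods

We now build a function of the form (2.4) with a valley that descends along the hidden path. Its critical values will determine $\ell_N$. Throughout the construction, assume the conclusions of Lemma 5.

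Fix three functions in $C_c^\infty(\mathbb R)$:

- $\beta$ is even, nonincreasing on $[0,\infty)$, equal to $1$ on $[-\frac14,\frac14]$ and zero outside $(-\frac34,\frac34)$. It satisfies $\sum_{k\in\mathbb Z}\beta(s-k)=1$.
- $\alpha$ has values in $[0,1]$, vanishes on $(-\infty,-\frac14]$ and equals $1$ on $[0,1]$.
- $\varrho$ is convex and nondecreasing on $[-1,5]$, vanishes on $[-1,\frac12]$ and equals $4s-3$ on $[\frac78,5]$.

For $x\in\mathbb R^p$ and $e\in\{0,1\}$, put

$$\kappa(x)=\prod_j\exp(-x_j^2)\beta(3x_j),\qquad\kappa_e(x)=\sum_{k(\ell)\equiv e\ (\mathrm{mod}\,2)}\kappa(x-\ell).$$

Then $-x\cdot\nabla\kappa\ge2\|x\|^2\kappa$. Since $b$ is even, $\kappa_e$ factors over the digits and is simple.

Extend any function $\phi$ of one digit to $\mathbb R$ by $\sum_{s=0}^{b-1}\beta(\cdot-s)\phi(s)$. Each $\xi_i$ is a coordinatewise product of functions of single digits. The clock and the injective function $\operatorname{num}(\ell)=\sum_jb^{j-1}\ell_j$ are sums of such functions. We thus obtain simple maps $\xi_i(x)$, $k(x)$ and $\operatorname{num}(x)$, which are constant on $\|x-\ell\|_\infty\le1/4$ for each label $\ell$.

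Every digit occurs in only one $\xi_i$. Hence $\Psi(x)$ is a combination of the $\Psi(\ell)$ with nonnegative weights of sum at most one. Also $\|\Phi(x)\|\le1$.

Let $(\pi^-(u),\pi^+(u))\in\mathbb R^{2p}$ have coordinates $\sum_ss\,\beta(S_{is}(u)-1)$, and put

$$\pi(s,u)=(1-\alpha(s))\pi^-(u)+\alpha(s)\pi^+(u).$$

These maps are simple. By Lemma 5(iii), $\pi^\pm(u_k)=\ell_{k\pm1}$. Since $\ell_{N+1}=0$, we also have $\pi^+(\zeta u_N)=0$ for $0\le\zeta\le1$.

Define a curve $\gamma=(\gamma^0,\gamma^1)$ as follows. For $1\le k\le N$, $|t-k|\le3/4$ and $e=k\bmod2$, put

$$\gamma^e(t)=\ell_k,\qquad\gamma^{1-e}(t)=(1-\alpha(t-k))\ell_{k-1}+\alpha(t-k)\ell_{k+1}.$$

These formulas agree on overlaps. Extend $\gamma$ by constants at both ends. It is smooth, and $\gamma(0)=(0,\ell_1)$.

The variables are $z=(t,x)$, where $x=(x^0,x^1)\in\mathbb R^{2p}$, and $\mathbf u=(g^0,g^1,u^0,u^1)$, where $g^e\in\mathbb R$ and $u^e\in\mathbb R^r$. Let $K$ be the product of the six balls

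$$|t|\le N+2,\qquad\|x\|\le b\sqrt{2p},\qquad|g^e|\le1,\qquad\|u^e\|\le r^d.$$

Choose a moderate $\Lambda_0$ so that

$$\Omega_e=\Lambda_0\|u^e\|^2-\|x^{1-e}-\pi(t-k(x^e),u^e)\|^2$$

is convex in $u^e$ on $2K$. Choose $\varepsilon_1$ so that, on $2K$, both terms of $\varepsilon_1\Omega_e$ and the quantity $\varepsilon_1\|x-\gamma(t)\|^2$ have modulus at most $N^{-3}$. Define

$$B(z,\mathbf u)=\beta(t)\big(1-\varepsilon_1\|x-\gamma(0)\|^2\big)+\sum_{e=0}^1\beta(t-k(x^e))\,\kappa_e(x^e)\,\varrho\big((g^e)^2+\varepsilon_1\Omega_e\big),$$

$$R(z,\mathbf u)=t^2-2(t+1)^2B(z,\mathbf u)+\varepsilon_2\operatorname{num}(x^{N\bmod2})-\varepsilon_3\|\mathbf u\|^2.$$

We first choose a small $\bar\varepsilon$ and then a much smaller $\varepsilon_3$. The value $\varepsilon_2\in[\bar\varepsilon,2\bar\varepsilon]$ is fixed last, and all estimates are uniform in it.

The function $R$ is simple and depends on the random data only through $\ell_1$. Since $B$ is convex in $\mathbf u$, we have $\nabla_{\mathbf u}^2R\preceq-2\varepsilon_3I$ on $2K$.

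Put $\zeta(t)=1-\alpha(t-N-\frac14)$, and let $\mathcal G(z)$ have the components

$$g^e=\langle G,\Psi(x^e)\rangle/a,\qquad u^e=\zeta(t)\,G'\Phi(x^e).$$

They lie in the corresponding balls of $K$. Replacing $R$ by its tangent plane in $\mathbf u$, define

$$f(z,\mathbf u)=R(z,\mathbf u)+\langle\nabla_{\mathbf u}R(z,\mathbf u),\,\mathcal G(z)-\mathbf u\rangle. \tag{4.1}$$

This has the form (2.4), with two terms for $G$ and two for $G'$.

**Lemma 6.** Let $h(t)=t^2-2(t+1)^2\beta(t-N)$. Suppose that $v=(t,x,\mathbf u)\in2K$ satisfies (2.5) for (4.1), with $\varepsilon=\varepsilon_3^3$. Then $t\in[N,N+1]$, and

$$\operatorname{dist}(v,K)+|h'(t)|+\big|f(v)-h(t)-\varepsilon_2\operatorname{num}(\ell_N)\big|=O^*(\sqrt{\varepsilon_3}).$$

*Proof.* We have $\nabla_{\mathbf u}f=\nabla^2_{\mathbf u}R\,(\mathcal G-\mathbf u)$. Use $\mathbf u'=\mathcal G(z)$ in (2.5) and sum over its four blocks. This gives $2\varepsilon_3\|\mathcal G-\mathbf u\|^2\le4\varepsilon$, so $\|\mathcal G-\mathbf u\|\le2\varepsilon_3$.

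Up to $O^*(\varepsilon_3)$, the value and the $z$-gradient of $f$ therefore agree with those of $\varphi+\varepsilon_2\operatorname{num}(x^{N\bmod2})$, where

$$\varphi=t^2-2(t+1)^2\Theta,\qquad\Theta(z)=B(z,\mathcal G(z)).$$

By Lemma 5(ii), labels off the path contribute nothing to $\Theta$. With $Z=x-\gamma(t)$, we obtain $\Theta=\sum_{k=0}^N\beta(t-k)A_k$. Here $A_0=1-\varepsilon_1\|Z\|^2$, and for $k\ge1$ and $e=k\bmod2$,

$$A_k=\kappa(Z^e)\big(1+4\varepsilon_1\Lambda_0\zeta(t)^2\|u_k\|^2-4\varepsilon_1\|Z^{1-e}\|^2\big).$$

In particular,

$$\Theta\ge0,\qquad-Z\cdot\nabla_x\Theta\ge\varepsilon_1\|Z\|^2\Theta. \tag{4.2}$$

For $t\le1/4$ we have $\Theta=\beta(t)A_0$, with $A_0$ independent of $t$. If $t\le-1/4$, then $\partial_t\varphi\le2t\le-1/2$. If $|t|\le1/4$, then $\partial_t\varphi\le1/2-3A_0\le-1/2$. Both cases contradict (2.5) with $t'=N+2$. Hence $t>1/4$, and the choice $t'=0$ gives

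$$2t-4(t+1)\Theta-2(t+1)^2\partial_t\Theta\le O^*(\varepsilon_3).$$

For fixed $x$, the function $\Theta$ is nonnegative for all real $t$ and has a moderate second derivative. Taylor's formula then gives $\partial_t\Theta=O^*(\sqrt\Theta)$. It follows that $\Theta>0$ and $1/\Theta=O^*(1)$.

Now use $x'=\gamma(t)$ in (2.5). By (4.2),

$$\|Z\|^2=O^*\big(\varepsilon_3+\varepsilon_2\|\nabla\operatorname{num}(x^{N\bmod2})\|\big)=O^*(\bar\varepsilon). \tag{4.3}$$

Suppose that $t\le N+1/4$. Then $\sum_{k=0}^N\beta(t-k)=1$. At $Z=0$ all the gradients $\nabla_xA_k$ vanish, so $\Theta=1+O(N^{-3})$ and $\partial_t\Theta=O(N^{-3})$ there. By (4.3), at our point

$$\partial_t\varphi=-2t-4+o(1)+O^*(\sqrt{\bar\varepsilon})\le-1.$$

This again contradicts (2.5).

Since $\Theta>0$, we conclude that $N+\frac14<t<N+\frac34$ and $\|x^{N\bmod2}-\ell_N\|_\infty<1/4$. There $\operatorname{num}$ is constant, so (4.3) improves to $\|Z\|^2=O^*(\varepsilon_3)$. Together with the bound on $\mathcal G-\mathbf u$, this bounds $\operatorname{dist}(v,K)$.

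On this time interval, $\gamma$ is constant and $\zeta=0$. Thus $\varphi$ and $\partial_t\varphi$ agree with $h$ and $h'$ up to $O^*(\varepsilon_3)$. Finally, the choices $t'=0$ and $t'=N+2$ give $h'(t)=O^*(\varepsilon_3)$. □

*Proof of Theorem 1.* Apply Theorem 2 to (4.1), with $\varepsilon=\varepsilon_3^3$. Given $n$, let $r$ be the largest power of $4$ with $C_1r^{d/m}\le n$. Then $r^d=\Theta(n^m)$ and $n=O(r^2)$.

Put $\varepsilon_4=\varepsilon_3^{1/3}$, and let $\mathcal C$ be the set of $\varepsilon_4$-critical values of $h$ attained on $[N,N+1]$. This set does not depend on the random data. By (2.6) and Lemma 6, every $\varepsilon'$-eigenvalue $\lambda$ of $\mathcal A$ satisfies

$$\psi(\lambda)\in\mathcal C+\varepsilon_2\operatorname{num}(\ell_N) \tag{4.4}$$

for one of at most $n$ known functions $\psi$.

We now fix $\varepsilon_2$. Divide $[N,N+1]$ into $O(\varepsilon_4^{-1/3})$ intervals of length at most $\varepsilon_4^{1/3}$. On each of them, $h'$ is within $O^*(\varepsilon_4)$ of a quadratic polynomial. The points with $|h'|\le\varepsilon_4$ therefore lie in at most two subintervals on which $h'=O^*(\varepsilon_4)$.

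So $\mathcal C$ is covered by $O(\varepsilon_4^{-1/3})$ intervals of length $O^*(\varepsilon_4)$, and $\mathcal C-\mathcal C$ has measure $O^*(\varepsilon_4^{1/3})$. For small $\varepsilon_3$, this is less than $\bar\varepsilon/b^p$. Hence some $\varepsilon_2\in[\bar\varepsilon,2\bar\varepsilon]$ satisfies $j\varepsilon_2\notin\mathcal C-\mathcal C$ for $1\le j\le b^p$. With this choice, the sets $\mathcal C+\varepsilon_2\operatorname{num}(\ell)$ are pairwise disjoint.

By (4.4), any $\varepsilon'$-eigenvalue now yields a list of at most $n$ labels that contains $\ell_N$. Given $\ell_1$, the tensor $\mathcal A$ is a known affine function of $(G,G')$. So each linear measurement of $\mathcal A$ can be simulated by one linear measurement of $(G,G')$.

Condition on the event of Lemma 5. By Theorem 3, an algorithm with at most $c_1r^d$ measurements finds an $\varepsilon'$-eigenvalue with probability $O(r^{-1/4})$. On this event $\|\mathcal A\|$ is moderate. Dividing $\mathcal A$ and $\varepsilon'$ by a fixed power of $r$ completes the proof. □

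**Theorem 4.** Fix $m\ge3$ and $0\le j\le m-1$, and let $C$ be as in Theorem 1. Suppose that a tensor with $\|\mathcal A\|\le1$ is accessed through the oracle $x\mapsto\mathcal Ax^{m-j}$. For $0\le\varepsilon\le n^{-C}$, the optimal worst-case number of calls needed to find an $\varepsilon$-eigenvalue is $\Theta(n^{m-j})$. This holds for deterministic algorithms and for randomized algorithms with success probability at least $1/2$.

*Proof.* One call consists of at most $n^j$ linear measurements, so Theorem 1 gives the lower bound. Each entry of $\mathcal Ax^{m-j}$ is a form of degree $m-j$. Its values at $\binom{n+m-j-1}{m-j}$ suitably chosen fixed points determine it. These calls determine $\mathcal A$, and hence its Z-eigenvalues. □

**Remark 1.** The value and gradient of (1.1) are determined by $\mathcal Ax^{m-1}$. The restriction of $\mathcal Ax^m$ to a line has $m+1$ coefficients, each of which is a linear measurement. One iteration of the method in [6] therefore uses at most $n+m+1$ measurements, even with an exact line search.

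To reach accuracy $n^{-C}$ in the worst case, it needs $\Omega(n^{m-1})$ iterations in total over all shifts and restarts. The same bound holds for every conjugate gradient, power or quasi-Newton method with a bounded number of gradients and line searches per iteration. Newton and trust-region methods with a bounded number of Hessians per iteration need $\Omega(n^{m-2})$ iterations.

**Remark 2.** The accuracy in Theorem 1 must decrease polynomially with $n$. For $\|\mathcal A\|\le1$, gradient descent on the sphere reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ steps, independently of $n$ [23]. Hence $C\ge(m-1)/2$ is necessary. Our proof gives a much larger exponent.

**Remark 3.** These are worst-case bounds, and they are consistent with the small iteration counts reported in [6]. Five of the six examples there have the form $\mathcal Ax^m=m(a^{\mathrm T}x)(\mathbf1^{\mathrm T}x)^{m-1}$, which depends on only two linear forms. The remaining example has dimension three.

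## 5. Conclusions

For every fixed order $m\ge3$ and a suitable inverse polynomial accuracy, one arbitrary Z-eigenvalue of a symmetric tensor costs as many linear measurements in the worst case as the whole tensor, up to a constant factor. At that accuracy, a guarantee of $o(n^{m-1})$ gradient evaluations must use additional structure of the tensor. We have not determined the smallest admissible accuracy exponent $C$ or the best constant $c$.
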